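\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{The}{Theorem}[section]
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Lem}{Lemma}
\renewcommand{\theLem}{A.\arabic{Lem}}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\CB}{\mathcal{C}_{\mathbf{B}}}
\newcommand{\Sig}{\bm{\Sigma}_{\mathcal{S}}}

\begin{document}

\title{\bf A short proof of asymptotic FDR control for model-free variable selection via data splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
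Selecting variables by data splitting avoids $p$-values, but showing that it controls the false discovery rate (FDR) requires accurate estimates of small tail probabilities. In this paper, we give an elementary proof of the asymptotic FDR theorem of Han, Guo and Zou. We replace indicators by logistic functions, for which Lindeberg's replacement argument has a small relative error. One Taylor expansion then yields both the symmetry and the near independence of the null statistics, and no moderate deviation theorem is needed. The theorem is proved under the conventions that its original proof uses but its statement omits. Examples show that it is false if any one of them is dropped.
\end{abstract}

\section{Introduction}

Sufficient dimension reduction \citep{li1991} makes it possible to ask which of the covariates $\X=(X_1,\ldots,X_p)^\top$ affect a response $Y$ without specifying a regression model. In this framework \citet{han2022}, abbreviated HGZ below, introduced model-free selection via data splitting (MFSDS). The procedure multiplies estimates from two halves of the sample and uses the large negative products to estimate the number of false discoveries among the large positive ones. Their main result, Theorem 4.2 of that paper, states that it asymptotically controls the false discovery rate \citep[FDR,][]{bh1995}.

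The threshold of MFSDS comes from the knockoff filter \citep{barber2015}, whose null signs are independent and fair. Data splitting provides only approximate symmetry and weak correlation. \citet{du2023} dealt with this through moderate deviation theory, and HGZ adapted their scheme. The proof of HGZ, the only one known to us, passes through eight lemmas. It invokes Bernstein's inequality, a multivariate local limit theorem in the moderate deviation range \citep{svet1982}, and a bivariate tail comparison of \citet{cai2016}. The general criteria of \citet{dai2023} and \citet{fan2025} have short proofs, but they assume symmetry and concentration of the null counts, which are what must be established here. \citet{zhang2026} showed that marginal symmetry and zero correlation alone do not suffice.

In this paper, we prove the theorem from Taylor's formula and the inequalities of Markov and Chebyshev. There are three simplifications. (1) The first three derivatives of the logistic function are bounded by the function itself. Hence a single replacement argument compares two null statistics with two \emph{independent} normal variables, with a small relative error at every threshold. (2) One pointwise inequality removes the smoothing error and the linearization error together. (3) The least squares error is read off from the normal equations, without exponential inequalities.

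Several ingredients are borrowed. The replacement method is that of \citet{lindeberg1922}. \citet{el2017} applied it to quotients of moment generating functions to obtain moderate deviation principles, and smoothed indicators are standard in high-dimensional Gaussian approximation \citep{cck2013}. Chebyshev's inequality on a grid of thresholds is used as in \citet{liu2013} and \citet{cai2016}. From \citet{du2023} and HGZ we keep the plan of conditioning on the first half, linearizing the second, and locating the threshold by the strong signals.

One qualification is needed. Read literally, the statement printed in HGZ is false. Their proof relies on three unstated normalizations, and it applies the dependence assumption to linearized statistics. We make these conventions explicit and show that none can be omitted.

Sections \ref{model} and \ref{procedure} recall the model and the procedure. Section \ref{theory} states the results, and Section \ref{discussion} comments on their scope. The Appendix contains the whole proof of the theorem. The counterexamples, which that proof does not use, are in the Supplementary Material.

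Notations. We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_1$ for the $\ell_1$ norm of a vector. The largest absolute row sum is $\|\cdot\|_\infty$, the $j$th unit vector is $\bm e_j$, and $\I$ denotes an indicator. The law of the data may depend on $n$, and limits are taken as $n\to\infty$. ``With high probability'' means with probability tending to one.

\section{Problem and model formulation}\label{model}

Let $\E(\X)=\bm0$ and $\bm\Sigma=\mathrm{cov}(\X)>0$. For a fixed number $H$ of transformations $\mathbf f=(f_1(Y),\ldots,f_H(Y))^\top$, let $\B_0=\bm\Sigma^{-1}\E(\X\mathbf f^\top)$, with rows $\B_j^\top$. Let $\cA$ index the covariates on which the conditional law of $Y$ depends. HGZ work under the linearity and coverage conditions of sufficient dimension reduction \citep{li1991,yin2002}, which give
\[
\cA=\{j:\B_j\neq\bm0\}.
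\]
We use nothing else from those conditions. For a selected set $\widehat\cA$, put $\mathrm{FDP}=|\widehat\cA\cap\cA^c|/(|\widehat\cA|\vee1)$ and $\mathrm{FDR}=\E(\mathrm{FDP})$.

\section{Variable selection via FDR control}\label{procedure}

The data consist of two independent halves $\cD_k=\{\X_{ki},Y_{ki}\}_{i=1}^n$, $k=1,2$, of independent copies of $(\X,Y)$. The first half supplies a set $\cS\subseteq\{1,\ldots,p\}$ and estimates $\widehat\B_{1j}$. The second supplies the least squares coefficients $\widehat\B_{2j}$, $j\in\cS$, of $\mathbf f$ on $\X_\cS$. For $j\in\cS$, define
\[
W_j=\frac{\widehat\B_{1j}^\top\widehat\B_{2j}}{s_{1j}s_{2j}},\qquad
s_{kj}^2=\bm e_j^\top\Big(\sum_{i=1}^n\X_{k\cS i}\X_{k\cS i}^\top\Big)^{-1}\bm e_j .
\]
Set $W_j=0$ if $j\notin\cS$ or if an inverse does not exist. At level $\alpha$, the procedure selects $\widehat\cA(L)=\{j:W_j\geq L,\ W_j\neq0\}$, where
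\begin{equation}\label{threshold}
L=\inf\left\{t>0:\frac{\#\{j:W_j\leq-t\}}{\#\{j:W_j\geq t\}\vee1}\leq\alpha\right\},\qquad\inf\emptyset=\infty .
\end{equation}
The usual exclusion of zero statistics matters only when $L=0$. Adding one to the numerator in \eqref{threshold} defines the threshold $L_+$.

In the \emph{low-dimensional procedure}, $\cS=\{1,\ldots,p\}$ and $\widehat\B_1$ is the least squares estimator. In the \emph{high-dimensional procedure}, HGZ obtain $\widehat\B_1$ by the LASSO \citep{tibshirani1996} and let $\cS$ index its nonzero rows. Like their proof, ours applies to any first stage that meets the assumptions below.

\section{Theoretical results}\label{theory}

Here $(\X,Y)$ denotes an observation independent of $\cD_1$. Let $\Sig$ and $\B_{0\cS}$ be the restrictions of $\bm\Sigma$ and $\B_0$ to $\cS$, and let $\bA=n^{-1}\sum_i\X_{2\cS i}\X_{2\cS i}^\top$. As in HGZ, $|\cS|\leq\bar q_n$ for a nonrandom $\bar q_n$, $\|\bA-\Sig\|_\infty=O_p(a_{np})$ with $a_{np}\to0$, and $\upsilon_n=\max\{\|\Sig\|_\infty,\|\Sig^{-1}\|_\infty\}$. Put $\bm\varepsilon=\mathbf f-\B_{0\cS}^\top\X_\cS$. Assumptions 1--7 are numbered as in HGZ.

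\begin{assump}[Response transformation]\label{as1}
$\E(\mathbf f)=\bm0$, and the coordinates of $\mathbf f-\B_0^\top\X$ have finite variance.
\end{assump}

\begin{assump}[Sure screening property]\label{as2}
$\cA\subseteq\cS$ with high probability.
\end{assump}

\begin{assump}[Moments]\label{as3}
For some $\varpi>2$, $\gamma>0$ and $K_n\to\infty$,
\[
\max_{h\leq H}\E\big(\|\Sig^{-1}\X_\cS\varepsilon_h\|_\infty^\varpi\mid\cS\big)\leq K_n^\varpi,\qquad
\bar q_n^{1/\varpi+\gamma+1/2}K_n/n^{1/2-\gamma-1/\varpi}\to0 .
\]
\end{assump}

\begin{assump}[Design matrix]\label{as4}
For some positive constants $\underline\kappa$ and $\bar\kappa$, almost surely $\liminf\lambda_{\min}(\bA)\geq\underline\kappa$ and $\limsup\lambda_{\max}(\bA)\leq\bar\kappa$.
\end{assump}

\begin{assump}[Estimation accuracy]\label{as5}
$\max_{j\in\cS}\|\widehat\B_{1j}-\B_j\|_2=O_p(c_{np})$, where $c_{np}\to0$ and $n^{-1/2}=O(c_{np})$.
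\end{assump}

\begin{assump}[Signals]\label{as6}
Put $\omega_n=\max\{c_{np},(\bar q_n\log\bar q_n/n)^{1/2}\}$. There is a set $\CB\subseteq\cA$ of size $\eta_n\to\infty$ with $\min_{j\in\CB}\|\B_j\|_2/\omega_n\to\infty$.
\end{assump}

The last two assumptions involve the scores $\bm\zeta_j=(\bm e_j^\top\Sig^{-1}\X_\cS)\bm\varepsilon$. Let $\bm\zeta_{ij}$ be the score of the $i$th observation of $\cD_2$, and put $\bm\Gamma_j=\E(\bm\zeta_j\bm\zeta_j^\top\mid\cD_1)$ and $\widetilde\B_j=n^{-1}\sum_i\bm\zeta_{ij}$. Every false discovery lies in $\cS_0=\{j\in\cS\cap\cA^c:\widehat\B_{1j}\neq\bm0\}$. For $j\in\cS_0$, define
\[
\bm u_j=\widehat\B_{1j}/\|\widehat\B_{1j}\|_2,\qquad
\tau_j^2=\bm u_j^\top\bm\Gamma_j\bm u_j,\qquad
Z_j=\sqrt n\,\bm u_j^\top\widetilde\B_j/\tau_j .
\]
Thus $Z_j$ is the linearized statistic $\widetilde W_j$ of HGZ, standardized given $\cD_1$.

\begin{assump}[Dependence]\label{as7}
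Let $\rho_{jl}=\mathrm{corr}(Z_j,Z_l\mid\cD_1)$. For some $C,\nu>0$ and $r_p=o(\eta_n)$, with high probability every $j\in\cS_0$ satisfies $\#\{l\in\cS_0:|\rho_{jl}|\geq C(\log n)^{-2-\nu}\}\leq r_p$.
\end{assump}

\begin{assump}[Normalization]\label{as8}
(a) For some constant $\underline\tau>0$, $\min_{j\in\cS_0}\tau_j\geq\underline\tau$ with high probability. For the high-dimensional procedure only, also (b) $\sum_{j\in\cS}\mathrm{tr}(\bm\Gamma_j)=O_p(\bar q_n\log\bar q_n)$, and (c) the $s_{1j}$ exist with high probability and $\max_{j\in\cS}s_{1j}/\min_{j\in\cS}s_{1j}=O_p(1)$.
\end{assump}

\begin{remark}
HGZ word Assumption \ref{as7} in terms of $\mathrm{corr}(W_j,W_l\mid\cD_1)$, but the proof of their Lemma A.2 defines and computes $\rho_{jl}$ as above. They do not list Assumption \ref{as8}, but they use a stronger form of each part. For (a), the proof of their Lemma A.1 applies a limit theorem stated for identity covariance to all the null scores, which presupposes uniformly nondegenerate $\bm\Gamma_j$. For (b), the proof of their Theorem 4.2 treats the factor $\sigma$ in their Lemma S.4 as a constant, which amounts to bounded $\mathrm{tr}(\bm\Gamma_j)$. For (c), that proof and the proof of their Lemma A.3 take $s_{1j}$ to be of order $n^{-1/2}$. In a related theorem, \citet{wen2026} state two-sided variance bounds explicitly.
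\end{remark}

\begin{The}[Asymptotic FDR control]\label{main}
Let Assumptions \ref{as1}--\ref{as8} hold, and suppose that
\begin{equation}\label{rate}
c_{np}a_{np}\upsilon_n\sqrt{n\bar q_n}\,(\log\bar q_n)^{3/2}\to0
\end{equation}
in probability. Then, for every $\alpha\in(0,1)$,
\[
\mathrm{FDP}(L)\leq\alpha+o_p(1)\qquad\text{and}\qquad\limsup\mathrm{FDR}\leq\alpha .
\]
The same conclusions hold for $L_+$.
\end{The}

Condition \eqref{rate} is slightly weaker than the one in HGZ, where the logarithm has exponent $3/2+\gamma$. The next result shows that the conventions of Remark 1 belong in the statement.

\begin{Pro}[Necessity of the conventions]\label{necessity}
Theorem 4.2 of HGZ is false as printed, already for the low-dimensional procedure in a linear model with independent covariates. Theorem \ref{main} becomes false if any one part of Assumption \ref{as8} is deleted, or if $\rho_{jl}$ is replaced by $\mathrm{corr}(W_j,W_l\mid\cD_1)$.
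\end{Pro}

\section{Discussion}\label{discussion}

Lemmas \ref{replacement} and \ref{counts} below use nothing specific to least squares. They need only that the null statistics, after division by weights computed from $\cD_1$, are uniformly within $o_p(1/\log\bar q_n)$ of weakly correlated standardized sums obeying the moment bound \eqref{tail}. The weights are arbitrary, so the threshold need not stay away from zero.

Our examples for Assumption \ref{as8}(b) and (c) use artificial first stages that satisfy Assumptions \ref{as2} and \ref{as5}. We have not settled whether special properties of the LASSO make these two parts redundant for that estimator. We also do not revisit the separate finite-sample bound in HGZ, which follows \citet{barber2020} and plays no role in the asymptotic theorem.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

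We prove three lemmas under the hypotheses of Theorem \ref{main} and then deduce the theorem. Write $q=\bar q_n$, $\eta=\eta_n$ and $\ell=\log q$. Assumptions \ref{as2} and \ref{as3} give $\eta\leq q\leq n$ for large $n$, so $\ell\to\infty$ and $\ell\leq\log n$. Assumption \ref{as3} also forces $\gamma<1/2$.

Discarding a $\cD_1$-measurable event of vanishing probability, we assume that $\cA\subseteq\cS$, that the $s_{1j}$ exist, and that the bounds in Assumptions \ref{as7} and \ref{as8}(a) hold. Then $\bm\varepsilon=\mathbf f-\B_0^\top\X$, so the scores are centered given $\cD_1$.

\begin{Lem}[Linearization]\label{linear}
We have $\max_{j\in\cS}\|\widehat\B_{2j}-\B_j\|_2=O_p(\omega_n)$. There are positive $\cD_1$-measurable weights $w_j$ such that $\max_{j\in\cS_0}|W_j/w_j-Z_j|=o_p(1/\ell)$.
\end{Lem}

\begin{proof}
Let $\bm\Delta$ and $\widetilde\B$ be the matrices with rows $\bm\Delta_j=\widehat\B_{2j}-\B_j$ and $\widetilde\B_j$, $j\in\cS$. The normal equations read $\bA\bm\Delta=\Sig\widetilde\B$, so
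\begin{equation}\label{normal}
\bm\Delta-\widetilde\B=\bA^{-1}(\Sig-\bA)\widetilde\B=\Sig^{-1}(\Sig-\bA)\bm\Delta .
\end{equation}
The symmetric matrix $\Sig-\bA$ has spectral norm at most $\|\Sig-\bA\|_\infty=O_p(a_{np})$, and $\bA^{-1}$ has spectral norm $O_p(1)$.

In the low-dimensional procedure, the first claim follows from Assumption \ref{as5}, since $\widehat\B_1$ and $\widehat\B_2$ have the same law. Otherwise $\E(\|\widetilde\B\|_2^2\mid\cD_1)=n^{-1}\sum_j\mathrm{tr}(\bm\Gamma_j)=O_p(\omega_n^2)$. Markov's inequality and the middle expression in \eqref{normal} then give $\|\bm\Delta\|_2=O_p(\omega_n)$.

The last expression in \eqref{normal} now gives $\max_j\|\bm\Delta_j-\widetilde\B_j\|_2=O_p(\upsilon_na_{np}\omega_n)$. Put $\tilde s_j^2=(\Sig^{-1})_{jj}/n$. By the spectral bounds, $\Sig$ lies between two multiples $\{1+O_p(a_{np})\}\bA$ in the semidefinite order. Inverting gives $\max_j|\tilde s_j/s_{2j}-1|=O_p(a_{np})$. Take $w_j=\tau_j\|\widehat\B_{1j}\|_2/(\sqrt n\,s_{1j}\tilde s_j)$. Since $\upsilon_n\geq1$, uniformly in $j\in\cS_0$,
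\[
\frac{W_j}{w_j}-Z_j=\frac{\sqrt n}{\tau_j}\,\bm u_j^\top\Big(\frac{\tilde s_j}{s_{2j}}\bm\Delta_j-\widetilde\B_j\Big)=O_p(\sqrt n\,\upsilon_na_{np}\omega_n).
\]
Assumption \ref{as5} gives $\omega_n=O(c_{np}\sqrt{q\ell})$, so this is $o_p(1/\ell)$ by \eqref{rate}.
\end{proof}

In the next two lemmas, moments and probabilities are computed given $\cD_1$. The bounds $O(\cdot)$ and $o(\cdot)$ are uniform in $\cD_1$, in the indices and in the thresholds. Conclusions in probability therefore also hold unconditionally. We may assume $\nu\leq1$. Set
\[
\lambda=\ell^{1/2+\nu/4},\qquad b=n^{-\gamma/2},\qquad\delta=\lambda^2(\log n)^{-2-\nu}+\lambda^3b ,
\]
so that $\sqrt\ell/\lambda\to0$, $\lambda\leq\ell$ and $\delta\ell\to0$.

Write $Z_j=\sum_ix_{ij}$, where $x_{ij}=\bm u_j^\top\bm\zeta_{ij}/(\sqrt n\,\tau_j)$. The vectors $\bm x_i=(x_{ij})_{j\in\cS_0}$ are independent, identically distributed and centered, with $\E(x_{ij}x_{il})=\rho_{jl}/n$. For large $n$, Assumptions \ref{as3} and \ref{as8}(a) give $n\E\|\bm x_1\|_\infty^\varpi\leq(HK_nn^{1/\varpi-1/2}/\underline\tau)^\varpi\leq b^{2\varpi}$. Hence
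\begin{equation}\label{tail}
n\E\big\{\|\bm x_1\|_\infty^k\,\I(\|\bm x_1\|_\infty>b)\big\}\leq b^{k+\varpi}\leq b,\qquad k=0,1,2 .
\end{equation}
Let $y_{ij}=x_{ij}\I(\|\bm x_i\|_\infty\leq b)$ and $\bar Z_j=\sum_iy_{ij}$. By the case $k=0$, with high probability $\bar Z_j=Z_j$ for all $j$. Finally, let
\[
\psi(x)=\frac1{1+e^{-x}},\qquad\pi(u)=\E\psi(\lambda G-u),\quad G\sim N(0,1).
\]

\begin{Lem}[Replacement with relative error]\label{replacement}
For $j,l\in\cS_0$ and all real $u,v$,
\begin{align*}
\E\psi(\lambda\bar Z_j-u)&=\{1+O(\delta)\}\,\pi(u),\\
\E\{\psi(\lambda\bar Z_j-u)\psi(\lambda\bar Z_l-v)\}&=\{1+O(\delta)\}\,\pi(u)\pi(v)\quad\text{if }|\rho_{jl}|<C(\log n)^{-2-\nu}.
\end{align*}
\end{Lem}

\begin{proof}
We prove the second formula. Deleting the second coordinate throughout proves the first. From $\psi'=\psi(1-\psi)$, $\psi''=\psi'(1-2\psi)$ and $\psi'''=\psi'(1-6\psi')$ we get $|\psi^{(k)}|\leq\psi$ for $k\leq3$. So every partial derivative of order $k\leq3$ of
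\[
F(\bm z)=\psi(\lambda z_1-u)\psi(\lambda z_2-v)
\]
is at most $\lambda^kF(\bm z)$ in modulus. In particular $|\log F(\bm z+\bm h)-\log F(\bm z)|\leq\lambda\|\bm h\|_1$. The second-order Taylor expansion of $F(\bm z+\bm h)$ at $\bm z$ therefore has remainder at most $F(\bm z)\lambda^3\|\bm h\|_1^3e^{\lambda\|\bm h\|_1}$.

Let $\bm y_i=(y_{ij},y_{il})$, and let $\bm g_1,\ldots,\bm g_n$ be independent $N(\bm0,\mathbf I_2/n)$ vectors, independent of the data. By \eqref{tail}, the first and second moments of $\bm y_i$ and $\bm g_i$ differ by at most $b/n$ and $(|\rho_{jl}|+b)/n$, respectively. Moreover, $\E(\|\bm h\|_1^3e^{\lambda\|\bm h\|_1})=O(b/n)$ for both $\bm h=\bm y_i$ and $\bm h=\bm g_i$. For $\bm y_i$ this holds because $\|\bm y_i\|_1\leq2b$, $\E\|\bm y_i\|_1^2\leq4/n$ and $\lambda b\to0$. For $\bm g_i$ the expectation is $O(n^{-3/2})$. Consequently, for every $\bm z$,
\[
|\E F(\bm z+\bm y_i)-\E F(\bm z+\bm g_i)|=O(\delta/n)\,F(\bm z).
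\]
Since $\E F(\bm z+\bm g_i)\geq F(\bm z)\,\E e^{-\lambda\|\bm g_i\|_1}\geq F(\bm z)/2$ for large $n$, we obtain
\[
\E F(\bm z+\bm y_i)=\{1+O(\delta/n)\}\,\E F(\bm z+\bm g_i),\qquad\text{uniformly in }\bm z .
\]
Substitute $\bm z=\bm y_1+\cdots+\bm y_{i-1}+\bm g_{i+1}+\cdots+\bm g_n$, take expectations, and chain the $n$ resulting relations. This gives $\E F(\sum_i\bm y_i)=\{1+O(\delta)\}\E F(\sum_i\bm g_i)$, and the last expectation equals $\pi(u)\pi(v)$.
\end{proof}

The last lemma shows that the two null counts $V_\pm(t)=\#\{j\in\cS_0:\pm W_j\geq t\}$ are governed by the same continuous function
\[
M(t)=\eta+\sum_{j\in\cS_0}\pi(\lambda t/w_j).
\]

\begin{Lem}[Uniform symmetry]\label{counts}
For each sign, $\displaystyle\sup_{t\geq0}\left|\frac{\eta+V_\pm(t)}{M(t)}-1\right|=o_p(1)$.
\end{Lem}

\begin{proof}
Negating all $W_j$ and $\bm x_i$ preserves $M$ and every property used, so we treat only $V_+$. For $s\in\{0,1\}$, consider the smoothed count
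\[
U_s(t)=\eta+\sum_{j\in\cS_0}\psi(\lambda\bar Z_j-\lambda t/w_j+s).
\]

\emph{Mean and variance.} The standard normal density satisfies $\phi(x-1/\lambda)\leq e^{x/\lambda}\phi(x)$. Splitting the integral below at $x=3\sqrt\ell$ gives
\[
\pi(u)\leq\pi(u-1)=\int\psi(\lambda x-u)\phi(x-1/\lambda)\,dx\leq e^{3\sqrt\ell/\lambda}\pi(u)+\Pr(G>2\sqrt\ell).
\]
The right side is at most $\{1+o(1)\}\pi(u)+q^{-2}$, and $|\cS_0|\leq q$. Lemma \ref{replacement} therefore yields
\[
\E U_s(t)=\{1+o(1)\}M(t),\qquad\mathrm{var}\,U_s(t)=O\{r_pM(t)+\delta M(t)^2\}.
\]
In the variance, the $j$th summand has at most $r_p$ covariances not covered by that lemma. Each of them is at most the mean of this summand, because $0<\psi<1$.

\emph{Uniformity.} Both $U_s$ and $M$ are nonincreasing and equal $\eta$ at $t=\infty$, and $M(0)\leq2q$. Fix $\epsilon\in(0,1)$. Choose $\infty=t_0>t_1>\cdots>t_m=0$ with $M(t_k)=\min\{(1+\epsilon)^k\eta,M(0)\}$, where $m$ is the first positive index at which $M(0)$ is reached. Then $m=O(\ell)$ and $\sum_k1/M(t_k)=O(1/\eta)$. By Chebyshev's inequality,
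\[
\sum_{k=1}^m\Pr\{|U_s(t_k)-M(t_k)|>\epsilon M(t_k)\}=O(r_p/\eta+\delta\ell)\to0 .
\]
Outside these events, monotonicity places $U_s(t)/M(t)$ between $(1-\epsilon)/(1+\epsilon)$ and $(1+\epsilon)^2$ for all $t\geq0$. Hence
\begin{equation}\label{smooth}
\sup_{t\geq0}|U_s(t)/M(t)-1|=o_p(1),\qquad s=0,1 .
\end{equation}

\emph{Return to indicators.} Whenever $|x'-x|\leq1$,
\begin{equation}\label{pointwise}
|\I(x'\geq0)-\psi(x)|\leq4\psi'(x)\leq7\{\psi(x+1)-\psi(x)\}.
\end{equation}
Indeed, $x'\geq0$ implies $\psi(x)\geq\psi(-1)>1/4$, and $x'<0$ implies $1-\psi(x)>1/4$. As $\psi'=\psi(1-\psi)$, this gives the first inequality. For the second, $|\psi''|\leq\psi'$ gives $\psi'(x+y)\geq e^{-y}\psi'(x)$, which we integrate over $0\leq y\leq1$.

Take $x=\lambda\bar Z_j-\lambda t/w_j$ and $x'=\lambda(W_j-t)/w_j$. By Lemma \ref{linear} and $\lambda\leq\ell$, with high probability $|x'-x|\leq1$ for all $j$ and $t$. Summing \eqref{pointwise} over $j\in\cS_0$ gives
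\[
|\eta+V_+(t)-U_0(t)|\leq7\{U_1(t)-U_0(t)\}\qquad\text{for all }t\geq0,
\]
and \eqref{smooth} completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

Let $R=|\widehat\cA(L)|$. We first show that $R\geq\eta$ with high probability. By Assumption \ref{as5} and Lemma \ref{linear}, $D=\max_{k=1,2}\max_{j\in\cS}\|\widehat\B_{kj}-\B_j\|_2=O_p(\omega_n)$. By the Cauchy--Schwarz inequality,
\[
\widehat\B_{1j}^\top\widehat\B_{2j}\geq\|\B_j\|_2^2-2D\|\B_j\|_2-D^2=(\|\B_j\|_2-D)^2-2D^2 .
\]
So the numerator of every $W_j$ is at least $-2D^2$, while the smallest numerator over $\CB$, divided by $\omega_n^2$, tends to infinity in probability. The denominators $s_{1j}s_{2j}$ are within a factor $O_p(1)$ of one another. For $s_{2j}$ this follows from Assumption \ref{as4}. For $s_{1j}$ it is Assumption \ref{as8}(c), or equality in law with $s_{2j}$ in the low-dimensional procedure. Thus, with high probability, $t^*=\min_{j\in\CB}W_j$ is positive and no $W_j$ is at most $-t^*$. Then $L\leq t^*$ and $R\geq\eta$.

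Fix $\epsilon\in(0,1)$. With high probability, $R\geq\eta$ and both suprema in Lemma \ref{counts} are at most $\epsilon$. On this event, every $t$ in the set in \eqref{threshold} has $t\geq L$ and hence $V_-(t)\leq\alpha R$. So $(1-\epsilon)M(t)\leq\eta+\alpha R$. By continuity the last inequality also holds at $t=L$, and therefore
\[
\eta+V_+(L)\leq(1+\epsilon)M(L)\leq\frac{1+\epsilon}{1-\epsilon}(\eta+\alpha R).
\]
Subtracting $\eta$ and dividing by $R\geq\eta$, we find
\[
\mathrm{FDP}(L)\leq\frac{V_+(L)}R\leq\alpha+\frac{4\epsilon}{1-\epsilon}.
\]
This proves the first assertion. The second follows because $\mathrm{FDP}\leq1$. The same argument applies to $L_+$ as soon as $\eta\geq1/\alpha$. \hfill$\square$

\newpage
\section*{Supplementary Material: proof of Proposition \ref{necessity}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

We give four examples in which $\liminf\mathrm{FDR}>\alpha=0.05$.

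\subsection*{S1. Common setting}

Let $d=\lfloor\log n\rfloor$, $\cA=\{1,\ldots,d\}$ and $T=\sum_{j\leq d}X_j$. Take $Y=d^2n^{-1/2}T+\varepsilon$ and $f(Y)=Y$. Unless stated otherwise, $p=d^2$ and $\cS=\{1,\ldots,p\}$. Let $G_0,G_1,\ldots$ be independent standard normal variables. In every example, the law of $\varepsilon$ given $\X$ is symmetric and depends only on $T$. Given $T$, the active covariates are exchangeable and the inactive ones are centered. So $\B_j=d^2n^{-1/2}\I(j\leq d)$, and the linearity and coverage conditions hold.

In every example $\|\Sig-\mathbf I\|_\infty\to0$, and the products $X_jX_l$ have sub-exponential norm $O(n^{1/10})$. Bernstein's inequality then gives $\|\bA-\Sig\|_\infty\leq n^{-1/3}$ outside an event of probability $O(n^{-2})$. The first stage is either $\widehat\B_{1j}=\B_j+n^{-1/2}$ on $\cS$, or least squares with bounded $\bm\Gamma_j$, to which \eqref{normal} applies. Hence Assumptions \ref{as1}--\ref{as6} and the rate condition of HGZ hold with
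\[
\bar q_n=2d^2,\quad\varpi=4,\quad\gamma=\tfrac1{10},\quad K_n=n^{1/8},\quad a_{np}=n^{-1/3},\quad c_{np}=d/\sqrt n,\quad\eta_n=d .
\]
(HGZ ask that $H$ exceed the structural dimension, and they print a strict inequality between the two limits in Assumption \ref{as4}. Listing $f$ twice and doubling $X_{d+1}$ meets both requirements without affecting the conclusions.)

Let $\bm v_j\in\mathbb R^n$ be the normalized residual of the $j$th column of the design in $\cD_2$ on the other columns in $\cS$, with $\bm v_j=\bm0$ if $\bA$ is singular. Then $(\widehat\B_{2j}-\B_j)/s_{2j}$ is the inner product of $\bm v_j$ with the error vector. Let $\bm\Lambda$ be the diagonal matrix of the error variances given the design. Conditioning on the design shows that, for inactive $l$,
\begin{equation}\label{corr}
|\mathrm{corr}(W_j,W_l\mid\cD_1)|\leq\frac{|\E(\bm v_j^\top\bm\Lambda\bm v_l)|}{\{\E(\bm v_j^\top\bm\Lambda\bm v_j)\,\E(\bm v_l^\top\bm\Lambda\bm v_l)\}^{1/2}} .
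\end{equation}

\subsection*{S2. The printed statement and Assumption \ref{as8}(a)}

Use the low-dimensional procedure. Let the $X_j$ be independent with a common density that has mean zero, variance one, compact support not containing zero, and $\Pr(X_j>0)=0.01$. Independently, let $\varepsilon=\pm1$ with probability $1/(2n)$ each, and $\varepsilon=0$ otherwise. Then $\bm\Gamma_j=1/n$, so (a) fails while (b) and (c) hold. For $j\neq l$ we have $\rho_{jl}=0$. Also $\bm\Lambda=\mathbf I/n$ and $\bm v_j^\top\bm v_l=(\bA^{-1})_{jl}/\{(\bA^{-1})_{jj}(\bA^{-1})_{ll}\}^{1/2}$, so \eqref{corr} is $O(n^{-1/3})$. Both versions of Assumption \ref{as7} thus hold with $r_p=1$.

With probability tending to $e^{-2}/2$, each half has exactly one nonzero error and these two errors are equal. Condition on such errors, located at observations $i_1$ and $i_2$. Both normalized Gram matrices are within $o_p(1)$ of $\mathbf I$ in $\|\cdot\|_\infty$. So, with high probability, every inactive $W_j$ has the sign of the product of the $j$th coordinates of $\X_{1i_1}$ and $\X_{2i_2}$. The proportion of negative statistics therefore tends to $0.0198$. Hence $L=0$ with high probability, and the FDP tends to one. It follows that $\liminf\mathrm{FDR}\geq e^{-2}/2>0.05$.

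\subsection*{S3. Assumption \ref{as8}(b) and (c)}

Both examples use $\widehat\B_{1j}=\B_j+n^{-1/2}$ on $\cS$.

For (b), let $J=\I(|T|\leq t_n)$, where $t_n$ is chosen so that $\E J=n^{-1/10}$. Put $X_j=G_j$ for $j\leq d$, $X_j=n^{1/20}JG_j$ for $j>d$, and $\varepsilon=n^{1/20}JG_0$. Then $\bm\Gamma_j\leq1$ for active $j$ and $\bm\Gamma_j=n^{1/10}$ for inactive $j$. Parts (a) and (c) hold. By \eqref{normal}, $\sqrt n\|\bm\Delta-\widetilde\B\|_2=o_p(1)$, so $\max_{j\leq d}|W_j|=O_p(d^4)$. Given the errors, each inactive $\sqrt n\,\widetilde\B_j$ is centered normal with the same variance $n^{1/10}\{1+o_p(1)\}$. Hence $\min_{d<j\leq d^2}|W_j|\geq n^{1/40}$ with high probability.

For (c), put $X_j=G_j$ for all $j$ and $\varepsilon=G_0$. Let $\cS$ consist of $1,\ldots,d^2$ and, for each active $j$, the index $l>d^2$ whose column in $\cD_1$ is nearest to column $j$. Choose $p$ so large that these $d$ distances are at most $e^{-n}$ with high probability. Here $\bm\Gamma_j=1$, so (a) and (b) hold. Since $1/s_{1j}$ is the distance from column $j$ to the span of the other columns in $\cS$, we get $\max_{j\leq d}|W_j|=O_p(e^{-n})$. For $d<j\leq d^2$, given $\cS$, we have $s_{1j}^{-2}\sim\chi^2_{n-|\cS|+1}$ and $\widehat\B_{2j}/s_{2j}\sim N(0,1)$. Hence $\min_{d<j\leq d^2}|W_j|\geq1/n$ with high probability.

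In both examples, negating an inactive column of $\cD_2$ preserves the law of the data and negates only the corresponding statistic. So both versions of Assumption \ref{as7} hold with $r_p=1$, and the inactive signs are independent and fair given all the $|W_j|$. Uniformly over $0<t\leq\min_{d<j\leq d^2}|W_j|$, both counts in \eqref{threshold} are $d^2/2+o_p(d^2)$. Thus, with high probability, no such $t$ qualifies and no active variable is selected. With probability tending to $1/2$, however, the unique statistic of largest modulus is positive, and it is then selected. So $\liminf\mathrm{FDR}\geq1/2$.

\subsection*{S4. The meaning of $\rho_{jl}$}

A common factor can defeat the threshold \eqref{threshold}; see \citet{zhang2026}. We construct one that $\mathrm{corr}(W_j,W_l\mid\cD_1)$ does not detect. Use the low-dimensional procedure, and let $0<\theta\leq1/n$. With probability $1/2$, an observation is a \emph{spike}: $\varepsilon=0$ and $\X=\pm\sqrt{2p}\,\bm e_j$, with uniform sign and index. Otherwise $\varepsilon=G_0/\theta$, $X_j=\theta G_j$ for $j\leq d$, and $X_j=\theta(G_{p+1}+G_j/n)$ for $j>d$. Almost surely, $T$ determines which case occurred. We have $\bm\Gamma_j\to1/2$ uniformly, and all parts of Assumption \ref{as8} hold.

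By \eqref{normal}, $\sqrt n\,\widehat\B_{kj}=N_k+o_p(1)$ uniformly over inactive $j$, where $\sqrt nN_k$ is the sum of $G_0G_{p+1}$ over the non-spike observations of $\cD_k$. The $N_k$ are independent and asymptotically $N(0,1/2)$. So, with probability tending to $1/2$, all inactive statistics are positive, in which case $L=0$ and $\mathrm{FDP}\geq1-1/d$ for large $n$. Hence $\liminf\mathrm{FDR}\geq1/2$ for every choice of $\theta=\theta_n$.

It remains to choose $\theta$. Let $m_j\in[0,1]$ be the squared length of the part of $\bm v_j$ in the non-spike rows. Then \eqref{corr} is at most $\E(\sqrt{m_jm_l})/\sqrt{\E m_j\,\E m_l}$. Fix $n$ and a sample with $\bA$ invertible, and let $\theta\to0$. If column $j$ contains a spike, its residual retains its spikes and is no longer than the column, so $m_j\to0$. If it contains none, then $m_j\to1$. Indeed, on the spike rows of any other column, $\bm v_j$ is proportional to that column, and orthogonality to it makes this part $O(\theta)$.

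A given column has no spike with probability $\chi=\{1-1/(2p)\}^n$, and two given columns have none with probability $(1-1/p)^n\leq\chi^2$. The matrix $\bA$ is almost surely invertible when there are at least $p$ non-spike rows, which fails with probability $O(e^{-n/10})=o(\chi)$. By bounded convergence, for large $n$ the upper limit of \eqref{corr} as $\theta\to0$ is at most $2\chi<1/n$ whenever $j\neq l$. For sufficiently small $\theta_n$, the printed version of Assumption \ref{as7} therefore holds with $r_p=1$. \hfill$\square$

\end{document}
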